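# A Kernel Two-Sample Statistic for Every Littlestone Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which discrepancies over classes of sets can be controlled by a distance between mean elements in a Hilbert space, when the feature map may read a fixed number of independent observations. This is possible exactly when the class has finite Littlestone dimension. If such a class has VC dimension $v$, there is a single bounded kernel on $(v+1)$-tuples whose maximum mean discrepancy (MMD) is at least a constant times the $(v+1)$-th power of the discrepancy, for all pairs of distributions. For every $v\ge2$, neither the number of observations nor the exponent can be reduced in general. In contrast, no bounded kernel on tuples of any length controls the Kolmogorov-Smirnov distance. We apply these results to two-sample tests that retain only one bit from each group of observations. We also show that the natural extension of the characterization to real-valued classes is false.

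## 1. Introduction

We study which differences between two probability distributions can be guaranteed to show up in a kernel two-sample statistic. In applications, the differences that matter are often specified by a class $\mathcal F$ of events. These may be the half-lines of the Kolmogorov-Smirnov test, the decision regions of a family of classifiers, or the queries that can be put to a database. The distributions are then compared through

$$d_{\mathcal F}(p,q):=\sup_{f\in\mathcal F}|p(f)-q(f)|,\qquad p(f):=\mathbf E_{x\sim p}f(x).$$

A kernel statistic has a property that this supremum lacks. Each sample is summarized separately by an average of vectors in a Hilbert space. The summary can be accumulated over a stream, compressed by random projection, and compared with any number of other summaries. This is useful when laboratories wish to compare data without pooling them, or when many database attributes must be matched.

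Gretton et al. (2008) presented their kernel statistic as one instance of $d_{\mathcal F}$. They ended by asking when other instances can be expressed through norms of differences of mean elements. If any Banach space is allowed, the bounded functions on $\mathcal F$ provide a formal answer, with none of the benefits above. Equality with a Hilbert norm is too much to ask, since on a finite domain the discrepancy over a class of sets is polyhedral. A test needs only that the Hilbert distance stay away from zero whenever $d_{\mathcal F}$ does. We solve this version of the problem for classes of sets, allowing the kernel to act on tuples of independent observations.

The answer involves two combinatorial parameters. The Littlestone dimension decides whether a kernel exists, and the VC dimension gives the length of the tuples. For every class of finite Littlestone dimension and VC dimension $v$, we construct a bounded kernel $k$ on $(v+1)$-tuples such that

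$$d_{\mathcal F}(p,q)^{\,v+1}\le C\cdot\mathrm{MMD}_k(p,q)\qquad\text{for all }p,q.$$

The kernel depends neither on the distributions nor on the accuracy sought. The constant does not depend on the size of the domain or of the class. We prove three matching negative results: finite Littlestone dimension is necessary, $v$ observations need not suffice, and the exponent $v+1$ cannot in general be lowered by using longer tuples.

The construction is easiest to picture for lines in a plane. If a line carries mass that is not concentrated at one point, two observations have a fair chance of naming that line, and a third observation measures its mass. In general, we show that the role of the line is played by a threshold vote among $v$ observations.

We define kernel control and state the main results in Section 2. Section 3 contains the combinatorial background, the necessity of finite Littlestone dimension, and a review of earlier work. We construct the kernel in Section 4 and prove its optimality in Section 5. In Section 6 we derive two-sample tests, and in Section 7 we turn to real-valued classes. Two auxiliary constructions are given in the appendix.

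## 2. Kernel Control of a Discrepancy

In this section we formulate the problem (Section 2.1), state its solution for classes of sets (Section 2.2), and give examples (Section 2.3).

### 2.1 Definition of Kernel Control

Let $\mathcal F$ be a nonempty class of bounded functions on a set $\mathcal X$. We identify sets with their indicator functions. All distributions are finitely supported, and no constant depends on the support. This convention removes questions of measurability and only strengthens the negative results. Remark 9 extends the main inequality to general distributions.

**Definition 1.** A *kernel of order $r$* is a function $k(S,S')=\langle\Psi(S),\Psi(S')\rangle$, where $\Psi$ maps $\mathcal X^r$ into the unit ball of a real Hilbert space. We write

$$\mu_p:=\mathbf E_{S\sim p^r}\Psi(S),\qquad \mathrm{MMD}_k(p,q):=\|\mu_p-\mu_q\|.$$

The kernel *controls* $\mathcal F$ if $\inf\{\mathrm{MMD}_k(p,q):d_{\mathcal F}(p,q)\ge\epsilon\}>0$ for every $\epsilon>0$.

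Thus $\mathrm{MMD}_k(p,q)$ is the usual MMD between the product distributions $p^r$ and $q^r$. Averaging $\Psi$ over permutations of its arguments does not change $\mu_p$, so we may take $\Psi$ to be symmetric when convenient. A kernel of order $r$ can be regarded as having any higher order.

**Problem 1.** *Which classes are controlled by a kernel, and what order is required?*

### 2.2 The Characterization for Classes of Sets

The dimensions in the following statements are defined in Section 3.1.

**Theorem 2.** *Let $\mathcal F$ be a class of sets with Littlestone dimension $\ell<\infty$ and VC dimension at most $v$, where $v\ge1$. There are a kernel $k$ of order $v+1$ with values in $[0,1]$, and a constant $C$ depending only on $v$ and $\ell$, such that*

$$d_{\mathcal F}(p,q)^{\,v+1}\le C\cdot\mathrm{MMD}_k(p,q)\qquad\text{for all }p,q.\tag{1}$$

Even a much weaker guarantee forces the Littlestone dimension to be finite.

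**Theorem 3.** *For a class of sets $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ has finite Littlestone dimension.*

*(b) Some kernel, of some order, controls $\mathcal F$.*

*(c) Some kernel, of some order, has MMD bounded away from zero over all pairs with $d_{\mathcal F}(p,q)=1$.*

Both occurrences of $v+1$ in Theorem 2 are optimal.

**Theorem 4.** *For every $v\ge2$ there is a class of sets $\mathcal F$ on a countable domain, with VC dimension $v$ and Littlestone dimension at most $v+1$, for which the following hold.*

*(a) There is $\gamma>0$ such that $\inf\{\mathrm{MMD}_k(p,q):d_{\mathcal F}(p,q)\ge\gamma\}=0$ for every kernel $k$ of order at most $v$.*

*(b) If $0<s<v+1$, then no kernel of any order satisfies $d_{\mathcal F}^{\,s}\le C\cdot\mathrm{MMD}_k$ with a finite constant $C$.*

### 2.3 Examples

The zero sets of polynomials of bounded degree, in a fixed number of variables over any field, form a class whose Littlestone dimension is at most the number of monomials. Hence one kernel detects every change in the probability that an algebraic constraint of that degree holds. The constant in (1) does not depend on the field. Theorem 2 also covers every family whose members have pairwise intersections of bounded size.

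Half-lines have infinite Littlestone dimension. So do half-spaces, balls and boxes. By Theorem 3, neither the Kolmogorov-Smirnov distance nor these multivariate versions of it can be controlled by a kernel, although all of them can be estimated at the parametric rate.

## 3. Background Material

We first recall the combinatorial notions that we need. We then prove a negative result that yields Theorem 3, and finally discuss earlier work.

### 3.1 Combinatorial Dimensions

The *VC dimension* of a class of sets is the largest number of points on which it realizes all binary patterns.

Consider a complete binary tree whose internal nodes are labelled by points, with the two edges below each node labelled $0$ and $1$. The class *shatters* the tree if, for every path from the root to a leaf, some $f\in\mathcal F$ takes at each node of the path the value on the edge that the path follows. The *Littlestone dimension* is the largest depth of a shattered tree (Littlestone, 1988).

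We can exchange the roles of points and sets. The *rank* of $Z\subseteq\mathcal X$ is the largest depth of a tree labelled by members of $\mathcal F$ in which every path is realized by a point of $Z$. The empty set has rank $-1$. Rank is monotone under inclusion. If $Z$ has finite rank $j\ge0$ and $f\in\mathcal F$, then

$$\text{at least one of } Z\cap\{f=0\},\ Z\cap\{f=1\}\text{ has rank less than }j,\tag{2}$$

since otherwise two trees of depth $j$ could be joined under $f$. We write $D$ for the rank of $\mathcal X$.

For any real-valued class, a *$\gamma$-ladder* of length $N$ consists of points $x_1,\dots,x_N$, functions $f_1,\dots,f_N\in\mathcal F$ and a number $a$ such that

$$f_j(x_i)\ge a+\gamma\quad(i\le j),\qquad f_j(x_i)\le a\quad(i>j).$$

For a class of sets, the Littlestone dimension and the greatest length of a $1$-ladder are each bounded by a function of the other (Shelah, 1990; see Alon et al., 2019). Ladders are symmetric in points and sets, after reversing the indices. It follows that $D$ is bounded by a function of the Littlestone dimension.

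### 3.2 A Negative Result

The next proposition shows that no bounded kernel separates every initial part of a long sequence from the remainder.

**Proposition 5.** *For every $r$ and $\eta>0$ there is an $N$ with the following property. Given any kernel $k$ of order $r$ and any points $x_1,\dots,x_N$, there are an index $j$, a distribution $p$ on $\{x_1,\dots,x_j\}$ and a distribution $q$ on $\{x_{j+1},\dots,x_N\}$ with $\mathrm{MMD}_k(p,q)\le\eta$.*

**Proof.** Take $\Psi$ symmetric, and write $\Psi(I)$ for its value on the points indexed by an $r$-set $I$. Fix an integer $B\ge r$. Colour each $(r+1)$-set of indices by the Gram matrix of the vectors $\Psi(I)$ over its $r$-subsets. The subsets are listed by the position of the omitted index, and each entry is recorded up to an interval of length $1/B$.

For large $N$, Ramsey's theorem gives $2B^2$ indices all of whose $(r+1)$-subsets have the same colour. Divide these indices into $2B$ consecutive blocks of size $B$. Let $p$ and $q$ be the laws of $x_i$ for $i$ uniform on the first $B$ blocks and on the last $B$ blocks, respectively.

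For blocks $b_1<\dots<b_r$, let $\bar\Psi(b_1,\dots,b_r)$ be the average of $\Psi$ over their product. Suppose we replace $b_i$ by another block $b_i'$, preserving the order. Fix one index in each of the remaining blocks, and let $u_y$ be the value of $\Psi$ when the $i$-th index is $y\in b_i\cup b_i'$. For $y\ne y'$, the inner products $\langle u_y,u_{y'}\rangle$ lie in a common interval $[c,c+1/B]$. Therefore

$$\Big\|\frac1B\sum_{y\in b_i}u_y-\frac1B\sum_{y\in b_i'}u_y\Big\|^2\le2\Big(c+\frac1B+\frac2B\Big)-2c=\frac6B .$$

Averaging over the fixed indices, we see that the replacement moves $\bar\Psi$ by at most $\sqrt{6/B}$.

Any $r$ blocks in the first half can be changed into any $r$ blocks in the second half by $r$ such replacements, starting with the largest. Under both $p^r$ and $q^r$, two indices fall in the same block with the same probability, which is at most $r^2/(2B)$. Hence $\mathrm{MMD}_k(p,q)\le r\sqrt{6/B}+r^2/B$, which is at most $\eta$ for large $B$. ∎

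**Proof of Theorem 3.** Theorem 2 shows that (a) implies (b), since the VC dimension is at most the Littlestone dimension. Clearly (b) implies (c). If (a) fails, there are $1$-ladders of every length. Proposition 5 then gives pairs with $p(f_j)-q(f_j)=1$ and arbitrarily small MMD, so (c) fails. ∎

### 3.3 Previous Work

The discrepancies $d_{\mathcal F}$ are the integral probability metrics of Müller (1997). Sriperumbudur et al. (2010) study when a kernel MMD is a metric and when it induces weak convergence. Sriperumbudur et al. (2011) develop mean embeddings in reproducing kernel Banach spaces. Our concern is a bound that is uniform over all pairs of distributions, on a domain with no topology. At order one, such a bound amounts by duality to representing the class with a large margin, and the limitations of these representations are well known (Ben-David et al., 2002). Bun et al. (2026) study distribution testing with respect to $d_{\mathcal F}$, and Andoni et al. (2019) study the communication needed for two-sample testing in total variation.

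The closest earlier results come from differential privacy. Finite Littlestone dimension characterizes private learning (Alon et al., 2019; Bun et al., 2020), and permits the private release of all the numbers $p(f)$ (Bousquet et al., 2020; Ghazi et al., 2021). Conversions from privacy to replicability (Bun et al., 2023) suggest a kernel for each fixed accuracy $\epsilon$, namely the probability that two samples produce the same release. Its order is the sample size of the release procedure, which must grow as $\epsilon\to0$. Theorem 2 gives one order for all accuracies, and Theorem 4 identifies that order exactly. The use of Ramsey's theorem in Proposition 5 follows the approach of Alon et al. (2019).

Several ingredients of Section 4 have precedents. The centre of a cell is the prediction of Littlestone's standard optimal algorithm. Splitting a class into pieces of lower dimension around this prediction is used by Ghazi et al. (2021) and Lyu (2025). Nearly unanimous sets are the good sets of Malliaris and Shelah (2014), and Moran and Yan (2026) combine their majority votes with a rank and small identifying sets. Lemma 7 is a probabilistic form of the model-theoretic principle that the average type of an indiscernible set is defined by a vote among boundedly many of its members (Shelah, 1990).

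## 4. A Kernel Based on Threshold Votes

We now prove Theorem 2. In Section 4.1 we associate a centre with each intersection of members of $\mathcal F$ and their complements. In Section 4.2 we show that a centre can either be recovered from $v$ observations, or be enclosed in a simple set of small mass. In Section 4.3 we define the kernel and combine these facts by induction on the rank.

### 4.1 Cells and Their Centres

A *profile* is a function $t:\mathcal F\to\{0,1\}$. A point $x$ *dissents* from $t$ on $f$ if $f(x)\ne t(f)$. For finite $A\subseteq\mathcal F$, put

$$[t,A]:=\{x: f(x)=t(f)\text{ for all }f\in A\}.$$

A *cell of width $K$* is a set that can be written in this form with $|A|\le K$.

A profile $t$ is a *centre* of a nonempty cell $Z$ if, for every $f$, the points of $Z$ that dissent from $t$ on $f$ form a set of smaller rank than $Z$. By (2), every nonempty cell has a centre. If $Z=[s,A]$ has centre $t$, then $t=s$ on $A$, since otherwise all of $Z$ would dissent on some $f\in A$. Thus $Z=[t,A]$.

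**Lemma 6.** *Let $Z$ be a cell of width $K$, rank $j$ and centre $t$, and let $B\subseteq\mathcal F$ have at most $K$ elements. Then $Z\setminus[t,B]$ is a disjoint union of at most $K$ cells of width $2K$ and rank less than $j$.*

**Proof.** Order $B$, and classify the points of $Z\setminus[t,B]$ by the first member of $B$ on which they dissent. Each nonempty class is a cell of width $2K$. Its rank is less than $j$ by the definition of a centre. ∎

### 4.2 Recovering a Profile from $v$ Observations

For $S=(x_1,\dots,x_v)$ and $0\le w\le v+1$, define the *threshold vote* $T_w(S)$ to be the profile

$$T_w(S)(f):=\mathbf 1\Big\{\sum_{i=1}^v f(x_i)\ge w\Big\}.$$

Let $L(S):=\{T_0(S),\dots,T_{v+1}(S)\}$. We call a distribution $\pi$ *$\tau$-unanimous for $t$* if $\pi\{x:f(x)\ne t(f)\}\le\tau$ for every $f\in\mathcal F$.

**Lemma 7.** *There are $\tau,c>0$, depending only on $v$, such that whenever $\pi$ is $\tau$-unanimous for $t$,*

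$$\Pr_{S\sim\pi^v}\{t\in L(S)\}\ge c.$$

The vote must equal $t$ on all of $\mathcal F$ simultaneously, and it uses only $v$ observations.

**Proof.** By Ramsey's theorem there is $N=N(v)$ with the following property. Whenever the subsets of $\{1,\dots,N\}$ of size at most $v$ are coloured with four colours, there is a set of $v+1$ indices within which the colour of a subset depends only on its size. Put $\tau=1/(2^{N+2}N)$, and draw $x_1,\dots,x_N$ independently from $\pi$.

For $|J|\le v$ and $b\in\{0,1\}$, call $J$ *$b$-dissenting* if some $f$ has $t(f)=b$ and $f(x_i)=1-b$ for all $i\in J$. Subsets of a $b$-dissenting set are $b$-dissenting. When $J$ is $b$-dissenting, choose a witness $f_{J,b}$ as a function of $(x_i)_{i\in J}$ alone.

For $i\notin J$, the point $x_i$ is independent of this choice, so it dissents on $f_{J,b}$ with probability at most $\tau$. By a union bound, with probability at least $1/2$ every witness satisfies

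$$\{i:f_{J,b}(x_i)=1-b\}=J.\tag{3}$$

Assume that this event occurs. Colour each $J$ by whether it is $0$-dissenting and whether it is $1$-dissenting. Let $W$ be a set of $v+1$ indices as above, and let $S$ consist of the points indexed by $v$ of them. We claim that $t\in L(S)$.

Suppose not. Then there are $f_0,f_1$ with $t(f_0)=0$ and $t(f_1)=1$, such that $f_0$ has at least as many ones on $S$ as $f_1$ does. Let $j$ be the number of ones of $f_0$. Then $W$ has a $0$-dissenting subset of size $j$ and a $1$-dissenting subset of size $v-j$. By the choice of $W$, all its subsets of size at most $j$ are $0$-dissenting, and all its subsets of size at most $v-j$ are $1$-dissenting.

Every $B\subseteq W$ satisfies $|B|\le j$ or $|W\setminus B|\le v-j$. By (3), the function $f_{B,0}$ in the first case, or $f_{W\setminus B,1}$ in the second, equals one exactly on $B$ within $W$. So $\mathcal F$ realizes all patterns on $v+1$ points, which is a contradiction.

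With probability at least $1/2$, therefore, some $v$ of the $N$ points have $t$ among their votes. The lemma follows with $c=1/\big(2\binom Nv\big)$. ∎

Fix $\tau$ and $c$ as in Lemma 7. For $0<\epsilon\le1$, call $t$ *$\epsilon$-heavy for $p$* if some distribution $\pi$ with $\epsilon\pi\le p$ is $\tau$-unanimous for $t$. Writing $w_p(t):=\Pr_{S\sim p^v}\{t\in L(S)\}$, we obtain

$$w_p(t)\ge c\,\epsilon^v\qquad\text{whenever $t$ is $\epsilon$-heavy for $p$.}\tag{4}$$

**Lemma 8.** *There is an integer $m\ge1$, depending only on $v$, with the following property. If $t$ is not $\epsilon$-heavy for $p$, then $p([t,B])\le\epsilon$ for some $B\subseteq\mathcal F$ with $|B|\le m$.*

**Proof.** The distributions $\pi$ with $\epsilon\pi\le p$ form a nonempty compact convex set, and $\mathcal F$ has finitely many restrictions to the support of $p$. For each such $\pi$, some $f$ has dissent probability greater than $\tau$. By the minimax theorem, there is a finitely supported distribution $\lambda$ on $\mathcal F$ for which

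$$s(x):=\lambda\{f:f(x)\ne t(f)\}$$

satisfies $\pi(s)>\tau$ for all these $\pi$. It follows that $p\{s\le\tau\}<\epsilon$. Otherwise, we could take $\pi$ to be $p$ conditioned on $\{s\le\tau\}$.

The sets $\{f:f(x)=1\}$, indexed by $x$, have VC dimension less than $2^{v+1}$ (Assouad, 1983). The same is true of the sets $\{f:f(x)\ne t(f)\}$, since these are symmetric differences with a fixed set. The net theorem of Haussler and Welzl (1987) gives a set $B$, of size bounded in terms of $v$ and $\tau$, that meets each of them having $\lambda$-measure greater than $\tau$. Hence $[t,B]\subseteq\{s\le\tau\}$. ∎

The fact that $m$ does not depend on $\epsilon$ is what gives the exponent $v+1$.

### 4.3 The Kernel and the Bound on the Discrepancy

Put $K_j:=2^{D+1-j}m$ for $-1\le j\le D$. For each profile $t$ and each $0\le j\le D$, fix once and for all a cell $U_{t,j}$ of width $K_j$ and rank $j$ that has $t$ as a centre. If there is no such cell, put $U_{t,j}=\emptyset$. Also put $U_{t,-1}=\mathcal X$.

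For $S\in\mathcal X^v$ and $x\in\mathcal X$, define a vector indexed by the pairs $(t,j)$:

$$\Phi(S,x)_{t,j}:=\mathbf 1\{t\in L(S)\}\,\mathbf 1\{x\in U_{t,j}\}.\tag{5}$$

It has at most $Q:=(v+2)(D+2)$ nonzero entries. Our kernel has feature map $\Psi=\Phi/\sqrt Q$, and so takes values in $[0,1]$.

**Proof of Theorem 2.** Let $\nu=p-q$ and $\delta=\sqrt Q\,\mathrm{MMD}_k(p,q)$. The $(t,j)$ entry of the mean of $\Phi$ under $p^{v+1}$ is $w_p(t)\,p(U_{t,j})$. Comparing the entries $(t,j)$ and $(t,-1)$ under $p$ and $q$ gives

$$w_p(t)\,|\nu(U_{t,j})|\le\big|w_p(t)p(U_{t,j})-w_q(t)q(U_{t,j})\big|+|w_q(t)-w_p(t)|\le2\delta .$$

The same bound holds with $w_q(t)$ on the left. Let $\epsilon\in(0,1]$ satisfy $c\,\epsilon^{v+1}\ge2\delta$. By (4),

$$|\nu(U_{t,j})|\le\epsilon\qquad\text{whenever $t$ is $\epsilon$-heavy for $p$ or for $q$.}\tag{6}$$

Let $a_j$ be the supremum of $|\nu(Z)|$ over cells $Z$ of width $K_j$ and rank at most $j$, with $a_{-1}=0$. We claim that

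$$a_j\le\epsilon+2K_j\,a_{j-1}\qquad(0\le j\le D).\tag{7}$$

If $Z$ has width $K_j$ and rank less than $j$, then $|\nu(Z)|\le a_{j-1}$. So let $Z$ have rank $j$, and let $t$ be a centre of $Z$.

*Suppose $t$ is $\epsilon$-heavy for $p$ or for $q$.* The cell $U=U_{t,j}$ is nonempty, since $Z$ was a candidate for it. Both cells have centre $t$, so $Z=[t,A]$ and $U=[t,B]$ with $|A|,|B|\le K_j$. By Lemma 6, each of $Z\setminus U$ and $U\setminus Z$ is a disjoint union of at most $K_j$ cells of width $2K_j=K_{j-1}$ and rank less than $j$. Using (6),

$$|\nu(Z)|\le|\nu(U)|+|\nu(Z\setminus U)|+|\nu(U\setminus Z)|\le\epsilon+2K_j\,a_{j-1}.$$

*Suppose $t$ is $\epsilon$-heavy for neither.* Apply Lemma 8 to $p$ and to $q$, and let $B$ be the union of the two sets obtained. Then $|B|\le2m\le K_j$. The set $Z\cap[t,B]$ has mass at most $\epsilon$ under both distributions. Applying Lemma 6 to the rest of $Z$ gives $|\nu(Z)|\le\epsilon+K_j\,a_{j-1}$.

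This proves (7). Every member of $\mathcal F$ is a cell of width one and rank at most $D$. Hence

$$d_{\mathcal F}(p,q)\le a_D\le\epsilon\sum_{i=0}^D(2K_0)^i\le2(2K_0)^D\epsilon .$$

If $2\delta<c$, let $\epsilon$ decrease to $(2\delta/c)^{1/(v+1)}$. If $2\delta\ge c$, use $d_{\mathcal F}\le1$. In both cases (1) holds with

$$C=\frac{2\sqrt Q}{c}\,\big(2(2K_0)^D\big)^{v+1}.$$

Since $D$ is bounded in terms of $\ell$, the theorem follows. ∎

**Remark 9 (General distributions).** Inequality (1) holds for arbitrary probability measures on any $\sigma$-algebra for which $k$ and the members of $\mathcal F$ are measurable. Here $\mathrm{MMD}_k^2$ is defined by its usual expansion in expectations of $k$. Indeed, we may apply (1) to empirical distributions. Their squared MMD is a combination of bounded V-statistics and converges in probability, as does the empirical mass of each fixed $f$.

The kernel is measurable whenever $\mathcal F$ is a countable class of measurable sets. In that case the points realize only countably many profiles. If they realized uncountably many, some $f$ would split these into two uncountable families, and repeating this would make the rank infinite. For a semialgebraic family of sets, the conditions that define $U_{t,j}$ for $t=T_w(S)$ are first-order. Semialgebraic choice (van den Dries, 1998, Chapter 6) then gives a Borel kernel.

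## 5. Optimality of the Order and the Exponent

We now prove Theorem 4. Since $v$ observations already recover a centre, one might hope to dispense with the last observation, and to infer the mass of a set from the frequency with which it is recovered. The obstacle is that a set of large mass that is seldom recovered can look exactly like a set of smaller mass that is always recovered. We construct a class in which this happens. Constants in $O(\cdot)$ depend only on $v$.

### 5.1 Construction of the Class

All hypergraphs are $v$-uniform, with $v\ge2$. A *non-edge* is a set of $v$ vertices that is not an edge. A hypergraph is *clique-free* if every set of $v+1$ vertices contains a non-edge. A set of vertices is *loose* if it is an edge or has fewer than $v$ elements.

Fix $M\ge v$. Let $H_0$ have vertex set $A\cup A'$, where $A$ and $A'$ are disjoint sets of size $vM$, and $A$ is divided into $v$ parts of size $M$. The edges are the subsets of $A$ with exactly one vertex in each part. This hypergraph is clique-free.

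The first lemma places $H_0$ in a larger hypergraph, in which non-edges drawn from $A$ and from $A'$ have nearly the same mean features.

**Lemma 10.** *There is a finite clique-free hypergraph $H$, containing $H_0$ as an induced subhypergraph, with the following property. Let $\sigma$ be a uniformly random automorphism of $H$, and let $u$ map the non-edges of $H$ into the unit ball of a Hilbert space. Write $u_A(\sigma)$ and $u_{A'}(\sigma)$ for the averages of $u(\sigma I)$ over the non-edges $I\subseteq A$ and $I\subseteq A'$. Then*

$$\mathbf E\,\|u_A(\sigma)-u_{A'}(\sigma)\|^2=O(1/M).$$

The second lemma provides labellings of the vertices that are determined by their values on a non-edge, but are nearly uncorrelated on disjoint loose sets. We write $[n]=\{1,\dots,n\}$, and $\omega_I$ for the restriction of a labelling $\omega$ to $I$.

**Lemma 11.** *Let $H$ be a finite hypergraph on a vertex set $V$, with at least one non-edge, and let $\eta>0$. There are an integer $n$ and a set $\Omega\subseteq[n]^V$, with $|\Omega|\ge1/\eta$, such that the following hold.*

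*(i) If $I$ is a non-edge and $\omega\ne\omega'$ belong to $\Omega$, then $\omega_I\ne\omega'_I$.*

*(ii) If $I,J$ are disjoint loose sets, $g,h$ take values in the unit ball of a Hilbert space, and $\omega$ is uniform on $\Omega$, then*

$$\big|\mathbf E\langle g(\omega_I),h(\omega_J)\rangle-\langle\mathbf Eg(\omega_I),\mathbf Eh(\omega_J)\rangle\big|\le\eta .$$

The proofs are in Appendices A.2 and A.3.

Take $H$ from Lemma 10, and then $\Omega$ from Lemma 11 with $\eta=1/M$. On the domain $V\times[n]$, consider the graphs of the labellings,

$$f_\omega:=\{(y,\omega(y)):y\in V\},\qquad\omega\in\Omega .$$

Let $\mathcal F$ consist of all these sets, with disjoint domains for the different values of $M$.

Any $v+1$ points of $f_\omega$ include $v$ points that lie over a non-edge. By (i), these $v$ points belong together to no other member of $\mathcal F$. This has three consequences. First, two members of $\mathcal F$ share at most $v$ points. Second, the VC dimension is at most $v$, since no member contains those $v$ points while omitting the remaining one. Third, the Littlestone dimension is at most $v+1$, since at most one member remains after $v+1$ edges labelled $1$ in a shattered tree.

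### 5.2 Proof of Theorem 4

**Part (a).** Let $\Psi$ be a symmetric feature map of order $v$. Put $\theta=1-v!/v^v\in(0,1)$, and define $a>b>0$ by

$$a+b=1,\qquad a^v\theta=b^v .$$

Draw $\sigma$ uniformly from the automorphisms of $H$, and $\omega,\omega'$ uniformly from $\Omega$, all independently. Let $\pi_\omega$ and $\pi'_\omega$ be the uniform distributions on the parts of $f_\omega$ that lie over $\sigma A$ and $\sigma A'$. Define

$$p=a\,\pi_\omega+b\,\pi'_{\omega'},\qquad q=a\,\pi_{\omega'}+b\,\pi'_{\omega}.$$

With probability at least $1-1/M$ we have $\omega\ne\omega'$. In that case $p(f_\omega)\ge a$ and $q(f_\omega)\le b+1/M$. It therefore suffices to prove

$$\mathbf E\,\mathrm{MMD}_k(p,q)^2=O(1/M).\tag{8}$$

Part (a) then follows with $\gamma=(a-b)/2$, by letting $M\to\infty$.

An observation from $p$ is generated by first choosing a vertex $y$ of $H_0$. This vertex is uniform on $A$ with probability $a$, and uniform on $A'$ otherwise. The observation is the point over $\sigma y$, taken from $f_\omega$ if $y\in A$ and from $f_{\omega'}$ if $y\in A'$.

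For a $v$-set $I$ of vertices of $H_0$, let $\lambda_I$ be the probability that $v$ such choices give $I$. Let $G_I(\omega,\omega')$ be the corresponding value of $\Psi$. Repeated vertices have probability $O(1/M)$, so

$$\mu_p-\mu_q=\sum_I\lambda_I\big[G_I(\omega,\omega')-G_I(\omega',\omega)\big]+O(1/M).\tag{9}$$

We divide this sum into two parts.

*Non-edges contained in $A$ or in $A'$.* Those in $A$ have equal weights, with total $a^v\theta+O(1/M)=b^v+O(1/M)$. Those in $A'$ also have equal weights, with total $b^v+O(1/M)$. For a non-edge $I$ of $H$, let $u(I)$ be the function

$$\omega\mapsto\Psi\big((y,\omega(y))_{y\in I}\big),$$

regarded as an element of the Hilbert space of vector-valued functions on $\Omega$ with the uniform measure. Put $e=u_A(\sigma)-u_{A'}(\sigma)$. These terms contribute $b^v[e(\omega)-e(\omega')]+O(1/M)$ to (9). By Lemma 10, the expected squared norm of this contribution is $O(1/M)$.

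*All other sets $I$.* For these sets, both $I\cap A$ and $I\cap A'$ are loose. Condition on $\sigma$, and let $I,J$ be two disjoint sets of this kind. Apply Lemma 11(ii) first to $\omega$, with $\omega'$ fixed, and then to $\omega'$. This gives

$$|\mathbf E\langle G_I,G_J\rangle-\langle\mathbf EG_I,\mathbf EG_J\rangle|\le2/M .$$

Intersecting pairs have total weight $\sum\lambda_I\lambda_J=O(1/M)$. Hence the sum $G=\sum\lambda_IG_I$ over these sets satisfies $\mathbf E\|G-\mathbf EG\|^2=O(1/M)$. The vectors $G(\omega,\omega')$ and $G(\omega',\omega)$ have the same conditional distribution, so their difference has expected squared norm $O(1/M)$.

This proves (8), and with it part (a). The VC dimension of $\mathcal F$ is exactly $v$, since otherwise Theorem 2 would contradict (a).

**Part (b).** Let $\Psi$ be symmetric, of order $r\ge v$, and fix a point $x_0$. Define a feature map of order $v$ by

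$$\Psi'(x_1,\dots,x_v)=\frac1{\sqrt{v+1}}\bigoplus_{j=0}^v\Psi(x_1,\dots,x_j,x_0,\dots,x_0).$$

Given $0<\epsilon<1$, part (a) supplies $p,q$ with $d_{\mathcal F}(p,q)\ge\gamma$ whose MMD under $\Psi'$ is at most $\epsilon^{v+1}$. Put

$$p_\epsilon=(1-\epsilon)\delta_{x_0}+\epsilon p,\qquad q_\epsilon=(1-\epsilon)\delta_{x_0}+\epsilon q .$$

Then $d_{\mathcal F}(p_\epsilon,q_\epsilon)\ge\gamma\epsilon$. Condition on the number of observations drawn from the second component of the mixture. This number exceeds $v$ with probability at most $(r\epsilon)^{v+1}$. Therefore

$$\mathrm{MMD}_k(p_\epsilon,q_\epsilon)\le\big(\sqrt{v+1}+2r^{v+1}\big)\,\epsilon^{v+1}.$$

Letting $\epsilon\to0$ excludes every exponent $s<v+1$. ∎

## 6. Tests Based on the Kernel

We give two applications. The first turns the distribution-free test of Gretton et al. (2008) into a test with uniform power against $\mathcal F$. The second gives the order of a kernel an operational meaning. Neither improves on the sample size of the empirical version of $d_{\mathcal F}$. Their advantage is that they require only a separate summary of each sample.

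### 6.1 A Test with Uniform Power

Let $\mathrm{MMD}_b$ be the distance between the empirical mean elements of two samples of size $n$, for a kernel with values in $[0,1]$. Gretton et al. (2008, Section 4.1) prove that rejecting when

$$\mathrm{MMD}_b\ge\sqrt{2/n}\,\big(1+\sqrt{2\log(1/\alpha)}\big)$$

has level $\alpha$. They also prove that $\mathrm{MMD}_b$ differs from its population value by more than $4/\sqrt n+u$ with probability at most $2e^{-u^2n/4}$. Combining these bounds with (1) gives the following.

**Corollary 12.** *Let $\mathcal F$ be as in Theorem 2. Apply this test, with the kernel of Section 4.3, to $n$ disjoint groups of $v+1$ observations from each sample. Its Type II error is at most $\beta$ whenever*

$$d_{\mathcal F}(p,q)\ge C'\Big(\frac1n\log\frac2{\alpha\beta}\Big)^{1/(2v+2)},$$

*where $C'$ depends only on $v$ and $\ell$.*

### 6.2 A Test Using One Bit per Group

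An *$r$-local test* divides each sample into $n$ groups of $r$ observations. Before seeing any data, it draws functions $g_1,\dots,g_{2n}:\mathcal X^r\to[0,1]$ from some joint distribution. The $i$-th group $S_i$ reports a single bit, which equals one with probability $g_i(S_i)$. The decision depends only on the functions and the bits.

The test *succeeds at $\epsilon$* if it accepts with probability at least $2/3$ whenever $p=q$, and rejects with probability at least $2/3$ whenever $d_{\mathcal F}(p,q)\ge\epsilon$.

**Corollary 13.**

*(a) If $\mathcal F$ is as in Theorem 2, then for every $\epsilon\in(0,1]$ some $(v+1)$-local test with $n=O_{v,\ell}(\epsilon^{-2v-2})$ succeeds at $\epsilon$.*

*(b) For the class in Theorem 4, no $v$-local test succeeds at $\gamma$, whatever the value of $n$.*

*(c) If a class of sets has infinite Littlestone dimension, no $r$-local test succeeds at $1$, whatever the values of $r$ and $n$.*

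**Proof.** For (a), give each coordinate of (5) an independent random sign $\xi_{t,j}$, and put

$$g=\frac12+\frac1{2Q}\sum_{t,j}\xi_{t,j}\Phi_{t,j}.$$

The difference between the means of $g$ under $p^{v+1}$ and $q^{v+1}$ is a Rademacher sum with variance $\mathrm{MMD}_k(p,q)^2/(4Q)$. Suppose $d_{\mathcal F}(p,q)\ge\epsilon$. By (1) and the Paley-Zygmund inequality, its absolute value is at least $\delta_0:=\epsilon^{v+1}/(4C\sqrt Q)$ with probability at least $3/16$.

Draw twenty independent copies of $g$. Using $O(\delta_0^{-2})$ bits from each sample, we can estimate all forty means to within $\delta_0/5$, with probability at least $9/10$. Reject if the two estimates for some copy differ by more than $\delta_0/2$. Each type of error has probability at most $1/10+(13/16)^{20}<1/3$.

For (b) and (c), suppose that an $r$-local test succeeds at $\epsilon$, and let $d_{\mathcal F}(p,q)\ge\epsilon$. Let $g_1,\dots,g_n$ be the functions applied to the first sample. The test distinguishes the pair $(p,q)$ from the pair $(q,q)$. Coupling the bits therefore gives

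$$\sum_{i=1}^n\mathbf E\,|p^r(g_i)-q^r(g_i)|\ge\tfrac13 .$$

By the Cauchy-Schwarz inequality, the kernel $k(S,S')=\frac1n\sum_{i\le n}\mathbf E\,g_i(S)g_i(S')$ has $\mathrm{MMD}_k(p,q)\ge1/(3n)$. This contradicts Theorem 4(a) in case (b), and Theorem 3 in case (c). ∎

## 7. Real-Valued Function Classes

Theorem 2 applies unchanged to convex combinations of members of a Littlestone class. By integration over levels, it also applies to all $[0,1]$-valued functions whose superlevel sets lie in such a class.

Proposition 5 gives a necessary condition for an arbitrary class to be controlled: for each $\gamma>0$, its $\gamma$-ladders must have bounded length. This excludes the bounded Lipschitz metric on the real line. It also bears on mean embeddings in Banach spaces. If a Banach space is not superreflexive, its unit ball and dual unit ball contain $\frac12$-ladders of every length (James, 1972). So the distance between means of distributions on the unit ball can be controlled by a kernel only if the space is superreflexive, that is, only if it has an equivalent uniformly convex norm (Enflo, 1972).

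For classes of sets, bounded ladders are also sufficient. This fails for real-valued classes. Our example uses the quotients of the cube studied by Khot and Naor (2006).

**Proposition 14.** *There is a class of $[0,1]$-valued functions whose $\gamma$-ladders have bounded length for every $\gamma>0$, and which is controlled by no kernel of any order.*

**Proof.** For large even $n$, choose a subspace $W_n\subseteq\mathbb F_2^n$ of dimension $n/2$ such that all nonzero vectors of $W_n$ and of $W_n^\perp$ have weight greater than $n/10$. A random subspace has this property with probability tending to one, since at most $2^{0.47n}$ vectors have weight at most $n/10$.

Let $\mathcal X$ be the disjoint union of the quotients $\mathcal X_n=\mathbb F_2^n/W_n$, each with the quotient Hamming distance $d$. For $u\in\mathcal X_n$, put

$$f_u(x)=\max\{0,\,1-100\,d(u,x)/n\}\quad(x\in\mathcal X_n),$$

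and let $f_u$ vanish elsewhere. Let $\mathcal F$ be the class of all these functions.

*Ladders are bounded.* Consider a $\gamma$-ladder $(x_i),(f_{u_j})$ of length $N\ge2$. Its threshold $a$ is nonnegative. So every $x_i$ is within $n/100$ of $u_N$, and every $u_j$ is within $n/100$ of $x_1$, all in a single $\mathcal X_n$. We can therefore choose representatives in $\mathbb F_2^n$ so that each $x_i$ and each $u_j$ differ in at most $3n/100$ places. By the minimum weight of $W_n$, these Hamming distances equal the quotient distances.

Map a representative $z$ to the unit vector $n^{-1/2}((-1)^{z_1},\dots,(-1)^{z_n})$. The inner products $1-2d(u_j,x_i)/n$ form a $(\gamma/50)$-ladder of linear functionals of norm one. Proposition 5, applied to this feature map with $r=1$ and $\eta=\gamma/100$, bounds $N$ in terms of $\gamma$.

*No kernel controls the class.* Let $p_u$ be the law of $u+z$, where the bits of $z$ are independent and equal one with probability $1/400$. Then $p_u(f_u)\ge3/4$. If $u,u'$ are independent and uniform on $\mathcal X_n$, then $\mathbf E\,p_{u'}(f_u)\to0$, because a ball of radius $n/100$ contains a vanishing fraction of the $2^{n/2}$ points.

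Fix a feature map $\Psi$ of order $r$, and put $\mu(u)=\mathbf E\,\Psi(u+z^1,\dots,u+z^r)$. In each coordinate, the $r$ noise bits are all zero with probability at least $400^{-r}$, and likewise all one. With $s=2\cdot400^{-r}$, we may therefore generate the noise as follows. Choose a set $Y$ containing each coordinate independently with probability $s$. Then put $z^i=b+\tilde z^i$, where $b$ is uniform on the vectors supported in $Y$, and is independent of $(\tilde z^1,\dots,\tilde z^r)$ given $Y$.

Let $g(u)=\Psi(u+\tilde z^1,\dots,u+\tilde z^r)$. The characters of $\mathcal X_n$ are indexed by $w\in W_n^\perp$. Averaging over $b$ removes every character whose support meets $Y$. Hence the Fourier coefficients satisfy

$$\hat\mu(w)=\mathbf E\big[\mathbf 1\{w\text{ vanishes on }Y\}\,\hat g(w)\big].$$

For $w\ne0$, the Cauchy-Schwarz inequality gives $\|\hat\mu(w)\|^2\le(1-s)^{n/10}\,\mathbf E\|\hat g(w)\|^2$. By Parseval's identity,

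$$\mathbf E\|\mu(u)-\mu(u')\|^2\le2(1-s)^{n/10}\to0 .$$

So there are pairs $p_u,p_{u'}$ with discrepancy at least $1/2$ and arbitrarily small MMD. ∎

## 8. Conclusion

We have characterized the classes of sets whose discrepancy can be controlled by a Hilbert space mean embedding. They are the classes of finite Littlestone dimension. For such a class, a kernel on one more observation than the VC dimension controls the discrepancy at every scale. The number of observations and the exponent are optimal for every VC dimension of at least two. The same number of observations governs tests that keep one bit from each group.

Two matters remain open. First, our constant is very large, because it comes from Ramsey's theorem, and we make no claim that the kernel can be evaluated efficiently for a general class. Second, we have not characterized the real-valued classes that a kernel can control. Proposition 14 shows that ladders alone do not decide this. In particular, we do not know whether every bounded mean embedding in a uniformly convex Banach space is controlled by a kernel on tuples.

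## Appendix A. Proofs for the Lower Bound

### A.1 Preliminary Theorems

We use two published results. The first is the following case of the clique-faithful extension theorem of Hodkinson and Otto (2003).

**Theorem 15.** *Let $v\ge2$. Every finite clique-free $v$-uniform hypergraph $H_1$ is an induced subhypergraph of a finite clique-free $v$-uniform hypergraph $H$, such that every isomorphism between induced subhypergraphs of $H_1$ extends to an automorphism of $H$.*

Their theorem gives a finite extension with this property for any finite relational structure. It also guarantees that every set whose elements pairwise lie in a common relation can be moved into the original structure by an automorphism. This applies to each edge and to each complete hypergraph on $v+1$ vertices, which gives the statement above.

The second result is Grothendieck's inequality, whose real constant is less than $2$ (Krivine, 1979).

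**Theorem 16.** *Let $(m_{ij})$ be a finite real matrix with $|\sum m_{ij}s_it_j|\le\eta$ for all signs $s_i,t_j$. Then $|\sum m_{ij}\langle g_i,h_j\rangle|\le2\eta$ for all $g_i,h_j$ in the unit ball of a real Hilbert space.*

### A.2 Proof of Lemma 10

Let $(h_{ij})$ be a Hadamard matrix of order $B\ge16M^2$. Its entries are $\pm1$, and its operator norm is $\sqrt B$.

For each ordered pair $(I,J)$ of disjoint non-edges of $H_0$, form an auxiliary hypergraph on disjoint copies $I_1,\dots,I_B$ of $I$ and $J_1,\dots,J_B$ of $J$. When $h_{ij}=1$, place on $I_i\cup J_j$ a copy of the edges of $H_0$ within $I\cup J$. Include no other edges.

The natural projection to $H_0$ maps edges to edges. It is injective on any complete hypergraph with $v+1$ vertices, since any two of its vertices share an edge. The auxiliary hypergraph is therefore clique-free. Let $H_1$ be the disjoint union of $H_0$ and all the auxiliary hypergraphs, and take $H$ from Theorem 15.

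Given $u$, define for non-edges $I,J$ of $H_1$

$$\kappa(I,J)=\mathbf E_\sigma\langle u(\sigma I),u(\sigma J)\rangle .$$

This is an inner product of vectors of norm at most one. By the extension property, it depends only on the isomorphism type of the hypergraph induced on $I\cup J$, with $I$ and $J$ marked. Let $c$ be its value when $I,J$ are disjoint and $I\cup J$ contains no edge.

Now fix disjoint non-edges $I,J$ of $H_0$, and put $c'=\kappa(I,J)$. In the corresponding auxiliary hypergraph,

$$\kappa(I_i,J_j)=\frac{c'+c}2+\frac{c'-c}2\,h_{ij}.$$

Multiply by $h_{ij}$ and sum. Both $\sum h_{ij}\kappa(I_i,J_j)$ and $\sum h_{ij}$ have absolute value at most $B^{3/2}$. It follows that $|c'-c|\le4/\sqrt B\le1/M$.

Finally, expand $\mathbf E\|u_A(\sigma)-u_{A'}(\sigma)\|^2$ into four averages of $\kappa(I,J)$, over independent uniform non-edges in $A$ or in $A'$. By symmetry, a given vertex belongs to such a non-edge with probability at most $1/M$. So $I$ and $J$ intersect with probability at most $v/M$. Each of the four averages is thus $c+O(1/M)$, and the terms $c$ cancel. ∎

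### A.3 Proof of Lemma 11

We first constrain the labellings so that an edge has far fewer possible values than a non-edge. We then sample a number of labellings that lies between these two counts. Fix a large constant $L$. The notation $o(1)$ refers to $n\to\infty$, with $H$ and $L$ fixed.

*A sparse constraint.* Form $R\subseteq[n]^v$ by including each point independently with probability $1/L$. Consider functions $g_1,\dots,g_v:[n]^v\to\{\pm1\}$, where $g_i$ does not depend on the $i$-th coordinate. There are $2^{vn^{v-1}}$ choices. By Hoeffding's inequality and a union bound, we can fix $R$ so that

$$\Big|\mathbf E_z\,(L\mathbf 1_R(z)-1)\prod_{i=1}^vg_i(z)\Big|=o(1)\tag{10}$$

uniformly over these choices, where $z$ is uniform on $[n]^v$. By multilinearity, (10) also holds for functions with values in $[-1,1]$. In particular, $|R|=(1+o(1))n^v/L$.

Order $V$, so that $\omega_e\in[n]^v$ for each edge $e$. Put $\rho_I=L\mathbf 1_R(\omega_I)$ if $I$ is an edge, and $\rho_I=1$ otherwise. Let $I,J$ be disjoint sets of at most $v$ vertices, and let $g,h$ be functions of $\omega_I,\omega_J$ with values in $[-1,1]$. For $\omega$ uniform on $[n]^V$, we claim that

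$$\mathbf E\Big[gh\prod_e\rho_e\Big]=\mathbf E[g\rho_I]\,\mathbf E[h\rho_J]+o(1),\tag{11}$$

uniformly in $g$ and $h$. To see this, take an edge $e\notin\{I,J\}$, and condition on the coordinates outside $e$. Every other factor is bounded and omits at least one coordinate of $e$. By (10), we may replace $\rho_e$ by $1$ at a cost of $o(1)$. Removing these edges one at a time proves (11).

Let $P$ be the uniform distribution on the labellings that satisfy $\omega_e\in R$ for every edge $e$. Taking $g=h=1$ in (11) shows that $\prod_e\rho_e$ has mean $1+o(1)$. We conclude that $P$ has the following properties.

1. For disjoint loose sets $I,J$, the covariance of $g(\omega_I)$ and $h(\omega_J)$ is $o(1)$, uniformly over functions with values in $[-1,1]$.
2. For a non-edge $I$, the law of $\omega_I$ is within $o(1)$ of uniform in total variation.
3. For a loose set $I$ and large $n$, the restriction $\omega_I$ takes at most $2n^v/L$ values.

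*Sampling.* Draw $N=\lceil n^v/\sqrt L\rceil$ labellings independently from $P$. For disjoint loose sets $I,J$, property 3 leaves at most $2^{4n^v/L}$ pairs of sign-valued functions $g(\omega_I),h(\omega_J)$ to consider. For each pair, the empirical mean of $gh$ differs from its mean under $P$ by more than $3L^{-1/4}$ with probability at most $2\exp(-4.5\,n^v/L)$. With probability $1-o(1)$, no such deviation occurs for any $I,J,g,h$.

*Deletion.* Delete every sampled labelling that agrees with another one on some non-edge. Fix a non-edge $I$. By property 2, the probability that $\omega_I$ is a value of $P$-mass greater than $2n^{-v}$ is $o(1)$. Any other value is repeated in the rest of the sample with probability at most $2Nn^{-v}\le3/\sqrt L$. By Markov's inequality, with probability at least $1/2$ the fraction deleted is at most $6|V|^v/\sqrt L+o(1)$.

Fix a sample for which both conclusions hold, and let $\Omega$ be the set of remaining labellings. It satisfies (i). Choose first $L$ and then $n$ large enough. Then $|\Omega|\ge1/\eta$. Moreover, by property 1 and the two bounds above, all covariances of sign-valued functions $g(\omega_I),h(\omega_J)$ under the uniform distribution on $\Omega$ are at most $\eta/2$ in absolute value. Theorem 16, applied to the matrix

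$$\Pr\{\omega_I=y,\ \omega_J=y'\}-\Pr\{\omega_I=y\}\Pr\{\omega_J=y'\},$$

gives (ii). ∎
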